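# Depth as a Privacy Mechanism: Critical Random Networks Forget Their Inputs at the Cube Root of the Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks are usually initialized at criticality, the "edge of chaos", so that information about the inputs survives many layers. At infinite width the depth scale of this information is infinite. We determine it at finite width.

Consider $n$ separated inputs to a critical Gaussian network with width $m$, depth $L$ and normalized features, where $n=o(\sqrt m/\log^{3/2}m)$. If $L\gg(nm)^{1/3}$, replacing one input changes the joint law of the last-layer features by $o(1)$ in total variation. No learner that uses only these features can then beat chance. If $L\ll(nm)^{1/3}$, a nearest-centroid rule still solves a two-cluster problem. The exponent is the same for ReLU and for smooth activations, and for ReLU with two inputs we find the exact limiting profile.

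The proof views each layer as a Gaussian sampling mechanism applied to the previous kernel matrix, and spreads the change of input over many layers.

## 1 Introduction

Modern learning systems rely on very deep networks, and their initialization is guided by the theory of signal propagation [PLR+16, SGGS17]. This theory follows the correlation between two inputs through a random network of infinite width. Away from criticality, the correlation loses its dependence on the inputs exponentially fast. At criticality, which includes ReLU with He initialization [HZRS15], the decay is polynomial and the depth scale diverges.

Real networks have finite width, so each layer adds sampling noise. This leaves a basic question.

> Through how many layers does a critical network of width $m$ carry information about the geometry of its inputs?

Finite-width theory suggests the answer $m$, because its corrections are governed by $L/m$ [HN20, RYH22, LN24]. However, moment bounds and weak limits do not say what an arbitrary test can detect. That requires total variation, where mixing in depth has been studied numerically [AK22] or assumed [JDB23] for related architectures.

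Our starting point comes from differential privacy (DP). Gu, Liang, Sha, Shi and Song [GLS+24] privatize a neural kernel matrix $G$ by releasing samples from $\mathcal N(0,G)$. Changing one input changes one row and column of $G$. The samples hide this change if it is very small compared with the least eigenvalue of $G$. A Gaussian layer of width $m$ runs exactly this mechanism with $m$ samples, so a deep network runs it $L$ times.

**Our contributions.** We answer the question with matching bounds.

**Theorem 1.1** (Informal version of Theorem 4.6). *On $n$ separated inputs, with $n$ up to nearly $\sqrt m$, a critical random network of width $m$ forgets any one input at depth $\Theta((nm)^{1/3})$.*

In particular, the angle between two inputs is lost at depth $m^{1/3}$, while $L/m$ is still vanishingly small. For ReLU, the transition has the profile of a Gaussian mechanism (Theorem 4.7). We know of no earlier total variation bound that shows forgetting in a critical network at any depth $o(m)$.

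**Roadmap.** Section 2 reviews earlier work, and Section 3 defines the model. Section 4 states the results, and Section 5 explains the method. Sections 6 and 7 discuss the scope and conclude. The Appendix contains the remaining proofs.

## 2 Related Work

**Signal Propagation at Infinite Width.** The correlation recursion appears in [PLR+16, DFS16], and its depth scales in [SGGS17]. The critical rates were found in [HDR19], and their effect on kernel prediction in [XPS20]. The recursion is also the generating-function iteration of a branching process [LT22]. Lemma B.1 collects standard facts of this kind.

**Finite Width and Large Depth.** Corrections in $L/m$ are developed in [HN20, RYH22]. The closest results concern ReLU angles. Buchanan, Gilboa and Wright [BGW21] prove their concentration at the scale of our Lemma D.1, up to logarithms. For ReLU, Part 1 of Lemma 4.5 is therefore essentially implicit in their work. Jakub and Nica [JN24] compute the one-step mean and variance, and Li and Nica [LN24] derive a diffusion limit at depth proportional to $m$. A recent preprint [Inf26] studies a recovery problem for the realized random ReLU network, whereas we study the law of the features over unknown weights. Our new results are the forgetting bound, the sharp dependence on $n$, and the limiting profile.

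**Total Variation in Random Networks.** Avelin and Karlsson [AK22] observe cutoff in depth numerically. Joudaki, Daneshmand and Bach [JDB23] compare Gaussian laws across one batch-normalized layer, and take mixing as an assumption. Celli and Peccati [CP25] bound the distance to the Gaussian limit at fixed depth.

**Differential Privacy.** Privacy of Gaussian projections originates in [BBDS12]. The Gaussian sampling mechanism is from [AKT+23], and was applied to attention in [GSY23] and to neural kernels in [GLS+24]. Spreading a shift over many noisy steps is the idea of coupling by change of measure [ATW06], privacy amplification by iteration [FMTT18], and shifted composition [AC23]. We apply it to covariances rather than means.

## 3 Preliminary

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The sub-exponential norm is called the $\psi_1$-norm. Let $J$ be the $n\times n$ all-ones matrix and $P=I-J/n$. Scalar functions act entrywise on vectors and matrices, except in Lemma A.2. Indices $i,j$ refer to inputs, $r$ to neurons, and $k,\ell$ to layers.

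The constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on the activation and the separation $s$ below, unless stated otherwise. In bounds such as $C/\ell$ or $C\ell$, read $\ell$ as $1$ when $\ell=0$.

### 3.2 Differential Privacy

A mechanism is $(0,\delta)$-DP if its output laws on neighboring datasets have total variation distance $\mathrm{TV}\le\delta$. We use three standard facts: post-processing does not increase $\mathrm{TV}$, the chain rule and convexity of $\mathrm{KL}$, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

### 3.3 Critical Random Networks

**Definition 3.1** (Network). Let $X=(x_1,\dots,x_n)$ be unit vectors of any dimension. Let $W^1,W^2,\dots$ be independent matrices with $m$ rows and i.i.d. $\mathcal N(0,1)$ entries. Set
$$z_i^0=x_i,\qquad h_i^\ell=W^\ell z_i^{\ell-1},\qquad z_i^\ell=\phi(h_i^\ell)/\|\phi(h_i^\ell)\|,$$
where $0/\|0\|$ is a fixed unit vector. Let $H^\ell$ and $Z^\ell(X)$ have columns $h_i^\ell$ and $z_i^\ell$. The kernel matrix is $G^\ell=(Z^\ell)^\top Z^\ell$, and $D^\ell=J-G^\ell$.

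Given the first $\ell$ layers, the rows of $H^{\ell+1}$ are i.i.d. $\mathcal N(0,G^\ell)$. For ReLU, homogeneity shows that $z_i^\ell$ is the direction of the feature vector in the usual unnormalized network, unless a whole layer vanishes.

**Definition 3.2** (Critical activation). For Lipschitz $\phi$, let $\kappa(\rho)=\mathbb E[\phi(u)\phi(v)]$, where $u,v$ are standard Gaussians with correlation $\rho$. We call $\phi$ critical if $\kappa(1)=\kappa'(1)=1$ and, for some $\alpha\in(0,1]$,
$$\kappa''(1-t)\asymp t^{\alpha-1}\qquad(0<t\le1/2).$$

The ReLU $\sqrt2\max\{u,0\}$ is critical with $\alpha=1/2$, since $\kappa''(\rho)=1/(\pi\sqrt{1-\rho^2})$. So is a normalized leaky ReLU. If $\psi$ is non-affine and $\psi,\psi'$ are Lipschitz, as for tanh or GELU, then some $a\psi+b$ is critical with $\alpha=1$. This follows from the Gaussian Poincaré inequality.

Put $F(t)=1-\kappa(1-t)$, and let $F^\ell$ be its $\ell$-th iterate. At infinite width, $D^\ell=F^\ell(D^0)$. Our reference orbit is $d_\ell=F^\ell(1/2)$.

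## 4 Main Results

**Definition 4.1** (Separated neighbors). Fix $s\in(0,1/2]$. A dataset is $s$-separated if $|\langle x_i,x_j\rangle|\le1-s$ for all $i\ne j$. Two $s$-separated datasets are neighbors if they differ only in $x_n$.

Unlike in [GLS+24], the two versions of $x_n$ need not be close.

**Condition 4.2.** We assume the following.

- The activation is critical, and the datasets are $s$-separated.
- We have $n,m\ge2$, $L\ge1$ and $nL\log^2m\le c_0m$, for a sufficiently small constant $c_0$.

A small $c_0$ forces $m$ to be large, which we use freely.

### 4.1 Privacy Guarantees for Deep Features

**Lemma 4.3** (Forgetting; proved in Appendix F). *Under Condition 4.2, all neighbors $X,X'$ satisfy*
$$\mathrm{TV}\big(Z^L(X),Z^L(X')\big)\le C\sqrt{nm/L^3}.$$

**Corollary 4.4** (No learning from deep features). *Let $\phi,n,m,L$ satisfy Condition 4.2. Let $(x_i,y_i)_{i\le n}$ be i.i.d., with unit inputs and uniform labels in $\{\pm1\}$. Put $q=\Pr[|\langle x_1,x_2\rangle|>1-s]$. Any algorithm that receives only $Z^L(X)$ and $y_1,\dots,y_{n-1}$ predicts $y_n$ with probability at most*
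$$\tfrac12+C\sqrt{nm/L^3}+n^2q.$$

*Proof.* Replace $x_n$ by an independent copy. The prediction is then independent of $y_n$, so it is correct with probability $1/2$. Except with probability $n^2q$, the two datasets are separated neighbors. Apply Lemma 4.3 conditionally on the data. ∎

### 4.2 Utility Guarantees for Deep Features

For odd $n\ge3$, the *two-cluster problem* has inputs $x_i=(f_{y_i}+e_i)/\sqrt2$, where $f_{+1},f_{-1},e_1,\dots,e_n$ are orthonormal. The training labels $y_1,\dots,y_{n-1}$ sum to zero. The two values of $y_n$ give neighboring datasets. The *nearest-centroid rule* predicts the class whose mean training feature is closer to $z_n^L$.

**Lemma 4.5** (Remembering; proved in Appendix G). *Under Condition 4.2, the following hold.*

- **Part 1.** *Fix $0\le\rho<\rho'<1$. Pairs $X,X'$ with these inner products satisfy $\mathrm{TV}(Z^L(X),Z^L(X'))\ge1-C_{\rho,\rho'}L^3/m$.*
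- **Part 2.** *For either value of $y_n$ in the two-cluster problem, the nearest-centroid rule errs with probability at most*
$$C\Big(\frac{L^3}{nm}+\frac{L^2\log m}{m}\Big).$$

### 4.3 Main Theorem

Let $\mathcal T(n,m,L)$ be the supremum of $\mathrm{TV}(Z^L(X),Z^L(X'))$ over all $s$-separated neighbors of size $n$.

**Theorem 4.6** (Depth of forgetting). *Fix a critical activation and $s\in(0,1/2]$. Let $m\to\infty$ with $2\le n=o(\sqrt m/\log^{3/2}m)$. Then*
$$\mathcal T(n,m,L)\to\begin{cases}1&\text{if }L^3/(nm)\to0,\\0&\text{if }L^3/(nm)\to\infty.\end{cases}$$

*Proof.* In the first case, Condition 4.2 eventually holds and $L^2\log m/m\to0$. Use Part 1 of Lemma 4.5 for $n=2$, and Part 2 for odd $n$. For even $n\ge4$, add an orthogonal input that the test ignores.

In the second case, put $L'=\min\{L,\lfloor c_0m/(n\log^2m)\rfloor\}$. Then $L'^3/(nm)\to\infty$. Apply Lemma 4.3 at depth $L'$. The later layers are post-processing. ∎

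For $\rho\in[0,1)$, define
$$A(\rho)=\lim_{\ell\to\infty}\frac{d_\ell-F^\ell(1-\rho)}{d_\ell-d_{\ell+1}}.$$
By Lemma B.1, this limit exists and is strictly increasing in $\rho$. It measures by how many layers the pair is ahead of the reference orbit. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.7** (Limiting profile; proved in Appendix H). *For ReLU, let $X,X'$ be pairs with fixed inner products $\rho,\rho'\in[0,1)$. If $L/m^{1/3}\to t\in(0,\infty)$, then*
$$\mathrm{TV}\big(Z^L(X),Z^L(X')\big)\to2\Phi\Big(|A(\rho)-A(\rho')|\sqrt{\tfrac{3}{8t^3}}\Big)-1.$$

The transition therefore has no cutoff.

## 5 Technical Overview

### 5.1 Key Concepts

At layer $\ell$, every off-diagonal entry of $D^\ell$ is close to $d_\ell$. Two smaller quantities compete. The part that depends on the inputs has relative size $1/\ell$. The accumulated sampling noise has relative size $\sqrt{\ell/m}$. One input affects $n-1$ entries, so these balance when $\sqrt n/\ell\approx\sqrt{\ell/m}$.

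This comparison only suggests the threshold. The noise is neither additive nor Gaussian, and its own law depends on the inputs.

### 5.2 Privacy Guarantees for One Layer

The Gaussian sampling mechanism needs a lower bound on the least eigenvalue. We prove that the nonlinearity maintains $G^\ell\succeq cd_\ell I$ (Lemma E.1). Shifting a kernel by $\beta$ in Frobenius norm then costs $O(m\beta^2/d_\ell^2)$ in KL divergence.

We also couple the two networks so that their kernels differ by $O(\sqrt n\,d_\ell/\ell)$ in root mean square. This holds even when each kernel fluctuates by much more. Closing that gap in one layer costs $nm/L^2$, which gives only the depth $\sqrt{nm}$.

### 5.3 Privacy Guarantees across Depth

We instead close the gap in $L/2$ equal installments. Each costs $nm/L^4$, for a total of $nm/L^3$. This works because the noise in the gap is proportional to the gap itself (Lemma C.1), so it vanishes as the networks meet.

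### 5.4 Utility Guarantees

The nearest-centroid statistic has signal of order $nd_L/L$. For $n\le L$, its noise has standard deviation $O(d_L\sqrt{nL/m})$. We obtain this by bounding the noise for all inputs together and then using exchangeability.

## 6 Discussion

**Why is a small $L/m$ not enough?** Suppose $(nm)^{1/3}\ll L\ll m/(n\log^2m)$. By Lemma D.1, all pairwise distances match their infinite-width values within a factor $1+o(1)$. The infinite-width kernel solves the two-cluster problem at every depth, yet the finite-width features do no better than chance. The quantity that governs this loss is $L^3/(nm)$.

**What does the observer see?** The observer sees the normalized features exactly, but not the weights or the discarded norms. Corollary 4.4 thus covers linear probes, kernel regression with $G^L$, and any head trained on these features. It does not cover training the first $L$ layers.

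**What remains open?** We do not treat $n\gg\sqrt m$, where our eigenvalue bound no longer reaches the relevant depth. Batch normalization, the setting of the conjecture in [JDB23], defines a different chain.

## 7 Conclusion

A random network is an iterated Gaussian sampling mechanism. Accounting for its privacy across layers shows that the infinite depth scale at criticality becomes $m^{1/3}$ for two inputs, and $(nm)^{1/3}$ for $n$ inputs up to nearly $\sqrt m$.

# Appendix

**Roadmap.** Appendix A lists the tools. Appendices B and C analyze the infinite-width map and a single finite layer. Appendices D and E control the entries and the least eigenvalue of the kernel. Appendices F, G and H prove Lemma 4.3, Lemma 4.5 and Theorem 4.7.

Throughout, Condition 4.2 holds, and we put
$$\eta=\sqrt{\frac{\log m}{m}},\qquad\varepsilon_\ell=\eta\sqrt\ell,\qquad\tau_\ell=\frac1\ell+\varepsilon_\ell,\qquad\ell_0=\lceil\eta^{-2/3}\rceil.$$
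Then $n\varepsilon_L^2\le c_0/\log m$ and $\varepsilon_{\ell_0}\asymp1/\ell_0$. Also, $\tau_\ell\le C\varepsilon_\ell$ for $\ell\ge\ell_0/2$.

## A Basic Tools

### A.1 Probability Tools

**Lemma A.1** (Bernstein). *A sum of $N\ge m$ martingale differences with conditional $\psi_1$-norms at most $a$ has absolute value at most $Ca\sqrt{N\log m}$, with probability at least $1-m^{-30}$.*

This follows from [Ver18, Theorem 2.8.1], whose proof applies to martingales by successive conditioning.

**Lemma A.2** (Matrix lower tail). *Let $Q_t$ be a finite adapted sequence of positive semidefinite $n\times n$ matrices with finite second moments. For $\theta,u>0$, with probability at least $1-ne^{-u}$,*
$$\sum_t(Q_t-\mathbb E_{t-1}Q_t)\succeq-\frac\theta2\sum_t\mathbb E_{t-1}Q_t^2-\frac u\theta I.$$

*Proof.* By Lieb's theorem, $\operatorname{tr}\exp\sum_t(-\theta Q_t-\log\mathbb E_{t-1}e^{-\theta Q_t})$ has expectation at most $n$ [Tro11, Section 2]. Apply Markov's inequality, together with
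$$\log\mathbb E e^{-\theta Q}\preceq\mathbb Ee^{-\theta Q}-I\preceq-\theta\,\mathbb EQ+\tfrac12\theta^2\,\mathbb EQ^2.\qquad∎$$

### A.2 The Gaussian Sampling Mechanism

Part 1 below is a KL version of the guarantee used in [AKT+23, GLS+24].

**Lemma A.3.** *Suppose that:*

- *$G,\widehat G\succeq\lambda I$ are $n\times n$ correlation matrices, with $\lambda>0$;*
- *they agree outside the last row and column, and their last columns are at distance $\beta$.*

*Then the following hold.*

- **Part 1.** $\mathrm{KL}(\mathcal N(0,\widehat G)^{\otimes m}\,\|\,\mathcal N(0,G)^{\otimes m})\le m\beta^2/\lambda^2$.
- **Part 2.** *There are jointly Gaussian $(h,u)\sim\mathcal N(0,G)$ and $(h,\widehat u)\sim\mathcal N(0,\widehat G)$, sharing $h\in\mathbb R^{n-1}$, with*
$$\mathbb E(u-\widehat u)^2\le\beta^2/\lambda+\beta^2(1-G_{1n})/\lambda^2.$$

*Proof.* Put $E=\widehat G-G$, so that $\|E\|=\beta$ and $\|E\|_F^2=2\beta^2$.

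**Proof of Part 1.** For one sample, the KL divergences in the two directions sum to $\frac12\|G^{-1/2}E\widehat G^{-1/2}\|_F^2\le\beta^2/\lambda^2$.

**Proof of Part 2.** Let $\Gamma$ be the common block. Let $w,\widehat w$ be the last columns without their last entries. With an independent standard Gaussian $g$, set
$$u=w^\top\Gamma^{-1}h+\sigma g,\qquad\widehat u=\widehat w^\top\Gamma^{-1}h+\widehat\sigma g.$$
Here $\sigma^2=\min_{x_n=1}x^\top Gx\le2(1-G_{1n})$, and $\widehat\sigma$ is defined likewise. Each of $G,\widehat G$ is at most $1+\beta/\lambda$ times the other, so $|\sigma-\widehat\sigma|\le\beta\sigma/(2\lambda)$. Finally, $\mathbb E(u-\widehat u)^2\le\beta^2/\lambda+(\sigma-\widehat\sigma)^2$. ∎

## B Sensitivity of the Infinite-Width Kernel

Define $\chi_\ell=F'(d_\ell)$, $\gamma_\ell=\prod_{k<\ell}\chi_k$ and $b_\ell=d_{\ell+1}-\chi_\ell d_\ell$.

**Lemma B.1.** *For a critical activation, the following hold.*

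- **Part 1.** *We have $0<\chi_0\le\chi_\ell\le1$ and $d_\ell\asymp\ell^{-1/\alpha}$. Moreover, $\gamma_\ell\asymp b_\ell\asymp d_\ell-d_{\ell+1}\asymp d_\ell/\ell$.*
- **Part 2.** *For $t\in[0,2]$, $|F'(t)-\chi_\ell|\le C|t-d_\ell|/(\ell d_\ell)$.*
- **Part 3.** *For $t\in[s,2-s]$, $|F^\ell(t)-d_\ell|\le Cd_\ell/\ell$.*
- **Part 4.** *For $0<t<t'\le1$, $(F^\ell(t')-F^\ell(t))/\gamma_\ell$ has a finite positive limit.*

*Proof.* By the Hermite expansion, $\kappa$ is a power series with nonnegative coefficients. Hence $F$ is $C^1$ and $1$-Lipschitz on $[0,2]$. On $[0,1]$ it is strictly increasing and concave, with $F(0)=0$ and $F'(0)=1$.

**Proof of Part 1.** Integrating $|F''(t)|\asymp t^{\alpha-1}$ gives
$$t-F(t)\asymp F(t)-tF'(t)\asymp t^{1+\alpha}\qquad(0<t\le1/2).$$
Concavity gives $d_{\ell+1}\ge\chi_0d_\ell$. Therefore $d_{\ell+1}^{-\alpha}-d_\ell^{-\alpha}\asymp1$, and $d_\ell^\alpha\asymp1/\ell$. This proves everything except the estimate of $\gamma_\ell$, which comes last.

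**Proof of Part 2.** Write $d=d_\ell$. It suffices to bound $|F'(t)-F'(d)|$ by $Cd^{\alpha-1}|t-d|$. For $t\le d$, use $d^\alpha-t^\alpha\le d^{\alpha-1}(d-t)$. For $d\le t\le1$, use $|F''|\le Cd^{\alpha-1}$ on $[d,1]$. For $t>1$, use $|F'|\le1$ and $t-d\ge1/2$.

**Proof of Part 3.** The function $t-F(t)$ is nondecreasing and is positive at $1/2$. So every orbit lies in $[0,1/2]$ after a constant number $k_1$ of steps. Since $|\kappa(\rho)|\le\kappa(|\rho|)$, we also have $F^{k_1}(t)\ge F^{k_1}(s)\ge d_{k_2}$ for a constant $k_2$. By monotonicity,
$$d_{\ell-k_1+k_2}\le F^\ell(t)\le d_{\ell-k_1}\qquad(\ell\ge k_1).$$
Now use $d_\ell-d_{\ell+1}\asymp d_\ell/\ell$. Smaller $\ell$ are covered by the constant.

**Proof of Part 4.** By the mean value theorem, the ratio is $(t'-t)\prod_{k<\ell}F'(t_k)/\chi_k$, where $t_k$ lies strictly between the two orbits. The factors are positive. By Parts 2 and 3 they equal $1+O_t(k^{-2})$, so the product has a positive limit. Taking $t=d_1$ and $t'=d_0$ gives $\gamma_\ell\asymp d_\ell-d_{\ell+1}$. ∎

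## C Sensitivity of One Finite Layer

Let $(u_r,v_r)_{r\le m}$ be i.i.d. pairs of standard Gaussians with correlation $1-D$. Put
$$p=\frac{\|\phi(u)\|^2}{m},\qquad q=\frac{\|\phi(v)\|^2}{m},\qquad\omega=\frac{\|\phi(u)-\phi(v)\|^2}{2m}.$$
Then $\mathbb Ep=\mathbb Eq=1$ and $\mathbb E\omega=F(D)$. Let $D^+$ be one minus the inner product of the two normalized features. Define $\xi$ and $R$ by
$$\xi=\omega-F(D)\,\frac{p+q}{2},\qquad D^+=F(D)+\xi+R.\tag{1}$$

**Lemma C.1.** *Suppose that:*

- *$(u_r,\widetilde u_r,v_r)_{r\le m}$ are i.i.d. centered Gaussian triples with unit variances;*
- *tildes denote the above quantities for the pair $(\widetilde u,v)$;*
- *$\delta^2=\mathbb E(u_1-\widetilde u_1)^2$ and $D_*=\max\{D,\widetilde D\}$.*

*Then the following hold.*

- **Part 1.** *$\xi-\widetilde\xi$ is an average of $m$ i.i.d. centered variables with $\psi_1$-norm at most $C\delta\sqrt{D_*}$.*
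- **Part 2.** *With probability at least $1-m^{-20}$, $|R-\widetilde R|\le C\delta\sqrt{D_*}\,\eta^2$.*

*In particular, taking $\widetilde u=v$, the summands of $\xi$ have $\psi_1$-norm at most $CD$, and $|R|\le C_1D\eta^2$ with that probability.*

*Proof.* Write $F=F(D)$ and $\widetilde F=F(\widetilde D)$. Both are at most $D_*\le2$.

**Proof of Part 1.** Factor each difference of squares, and use that $\phi$ is Lipschitz. Every summand below is then a product of two sub-Gaussian variables, which gives these $\psi_1$ bounds up to constants.

| Average | $p,\ \widetilde p,\ q$ | $p-\widetilde p$ | $p-q,\ \widetilde p-q$ | $\widetilde\omega$ | $\omega-\widetilde\omega$ |
|---|---|---|---|---|---|
| Bound on a summand | $1$ | $\delta$ | $\sqrt{D_*}$ | $D_*$ | $\delta\sqrt{D_*}$ |

The last entry also gives $|F-\widetilde F|\le C\delta\sqrt{D_*}$. Now use
$$\xi-\widetilde\xi=(\omega-\widetilde\omega)-\tfrac12(F-\widetilde F)(p+q)-\tfrac12\widetilde F(p-\widetilde p).$$

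**Proof of Part 2.** By Lemma A.1, with the stated probability each average in the table differs from its mean by at most $C\eta$ times its listed bound. Since $D^+=1-(\frac{p+q}2-\omega)/\sqrt{pq}$, we have $R=(\omega-F)f_1+Ff_2-f_3$, where
$$f_1=\frac1{\sqrt{pq}}-1,\qquad f_2=f_1+\frac{p+q-2}2,\qquad f_3=\frac{p+q}{2\sqrt{pq}}-1.$$
On the segment from $(p,q)$ to $(\widetilde p,q)$,
$$f_1=O(\eta),\quad\partial_pf_1=O(1),\quad f_2=O(\eta^2),\quad\partial_pf_2=O(\eta),\quad\partial_pf_3=\frac{p-q}{4p\sqrt{pq}}=O(\eta\sqrt{D_*}).$$
Therefore each of the five terms in
$$R-\widetilde R=(\omega-\widetilde\omega-F+\widetilde F)f_1+(\widetilde\omega-\widetilde F)(f_1-\widetilde f_1)+(F-\widetilde F)f_2+\widetilde F(f_2-\widetilde f_2)-(f_3-\widetilde f_3)$$
is $O(\delta\sqrt{D_*}\,\eta^2)$. ∎

## D The Gap between Finite and Infinite Width

Applying (1) to every pair of inputs gives $D^{k+1}=F(D^k)+\Xi^k+R^k$. Put $Y^k=D^k-F^k(D^0)$. For a constant $K$ chosen below, let $\mathcal E_\ell$ be the event that, for all $i,j$,
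$$|Y^k_{ij}|\le K\varepsilon_kd_k\quad(k\le\ell),\qquad|R^k_{ij}|\le C_1D^k_{ij}\eta^2\quad(k<\ell).$$
This event depends only on the first $\ell$ layers. Define the matrix martingale
$$M^\ell=\sum_{k<\ell}\mathbf 1_{\mathcal E_k}\,\Xi^k/\gamma_{k+1}.$$

**Lemma D.1.** *There is a constant $K$ such that, for $\ell\le L$ and $i\ne j$, the following hold.*

- **Part 1.** *$\Pr[\mathcal E_L]\ge1-m^{-16}$ and $\mathbb E(M_{ij}^\ell)^2\le C\ell^3/m$.*
- **Part 2.** *On $\mathcal E_\ell$, $|D_{ij}^\ell-d_\ell|\le C\tau_\ell d_\ell$.*
- **Part 3.** *On $\mathcal E_\ell$, $|Y_{ij}^\ell/\gamma_\ell-M_{ij}^\ell|\le C(\varepsilon_\ell+\ell\varepsilon_\ell^2)$.*

*Proof.* We take $c_0$ small enough that $K\varepsilon_L\le1$. Until $K$ is fixed, all constants are independent of it. On $\mathcal E_k$, Part 3 of Lemma B.1 gives
$$|D^k_{ij}-d_k|\le(C/k+K\varepsilon_k)d_k.$$
This proves Part 2 and shows that $D^k_{ij}\le Cd_k$.

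Reveal the neurons one at a time. By Lemma C.1 and $d_k/\gamma_{k+1}\le Ck$, the entry $M^\ell_{ij}$ is a sum of $\ell m$ martingale differences with conditional $\psi_1$-norm at most $C\ell/m$. This gives the variance bound.

By Lemmas A.1 and C.1, with probability at least $1-m^{-16}$, all remainder bounds hold and $|M^\ell_{ij}|\le C\ell\varepsilon_\ell$ for all $i,j$ and $\ell\le L$. On this event we show that $\mathcal E_{\ell-1}$ implies $\mathcal E_\ell$.

Fix $i\ne j$ and put $U_k=Y_{ij}^k/\gamma_k$, so that $U_0=0$. The mean value theorem and Part 2 of Lemma B.1 give
$$U_\ell=M^\ell_{ij}+\sum_{k<\ell}\frac{R^k_{ij}}{\gamma_{k+1}}+\sum_{k<\ell}\vartheta_kU_k,\qquad|\vartheta_k|\le\frac Ck\Big(\frac1k+K\varepsilon_k\Big),\tag{2}$$
and likewise at all earlier layers. The first sum is $O(\ell\varepsilon_\ell^2)$. Also, $\sum_k|\vartheta_k|\le C+CK\varepsilon_L\le C$. The discrete Grönwall inequality yields $|U_\ell|\le C\ell\varepsilon_\ell$, that is, $|Y^\ell_{ij}|\le C'\varepsilon_\ell d_\ell$. Choosing $K=C'$ completes the induction.

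Finally, on $\mathcal E_\ell$ the last sum in (2) is at most $C\sum_{k<\ell}(1/k+\varepsilon_k)\varepsilon_k\le C(\varepsilon_\ell+\ell\varepsilon_\ell^2)$. This proves Part 3. ∎

## E The Least Eigenvalue of the Kernel

For the step from layer $k$ to layer $k+1$, let $a_r\in\mathbb R^n$ be row $r$ of $\phi(H^{k+1})$, and let $p_i=\frac1m\sum_ra_{ri}^2$. Define
$$S^k=PG^kP=-PD^kP,\qquad V^k=\frac1m\sum_rPa_ra_r^\top P,\qquad\overline V^k=-PF(D^k)P,$$
$$N^k_{ij}=\tfrac12\big(F(D_{ij}^k)-d_{k+1}\big)(p_i+p_j-2).$$
The matrix $\overline V^k$ is the conditional mean of $V^k$, so it is positive semidefinite. Conjugation by $P$ annihilates every matrix with entries $w_i+w_j$. Hence (1) gives
$$-P\Xi^kP=V^k-\overline V^k+PN^kP,\qquad S^{k+1}=V^k+P(N^k-R^k)P.\tag{3}$$

On $\mathcal E_k$, Part 2 of Lemma B.1 gives $F(D^k)=b_k(J-I)+\chi_kD^k+O(\tau_k^2\gamma_k)$ entrywise. Therefore
$$\|\overline V^k-\chi_kS^k-b_kP\|\le Cn\tau_k^2\gamma_k.\tag{4}$$
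Each layer thus adds a small ridge $b_kP$ to the centered kernel.

Let $\mathcal S_\ell$ be the convex set of correlation matrices $G$ that satisfy
$$G\succeq c_2d_\ell I,\qquad|1-G_{ij}-d_\ell|\le C_2\varepsilon_\ell d_\ell\quad(i\ne j).$$

**Lemma E.1.** *For suitable constants $c_2,C_2$, with probability at least $1-m^{-10}$, we have $G^\ell\in\mathcal S_\ell$ for all $\ell_0\le\ell\le L$.*

*Proof.* The entrywise bound is Lemma D.1. For the eigenvalue bound, fix $\ell$ and let $\mathcal I=\{\lceil\ell/2\rceil,\dots,\ell-1\}$. Put $B_k=\overline V^k/\gamma_{k+1}\succeq0$. For each $l\in\mathcal I$, telescoping (3) gives
$$\frac{S^\ell}{\gamma_\ell}=B_l+\sum_{k=l+1}^{\ell-1}\frac{\overline V^k-\chi_kS^k}{\gamma_{k+1}}+\sum_{k=l}^{\ell-1}\frac{V^k-\overline V^k}{\gamma_{k+1}}+\sum_{k=l}^{\ell-1}\frac{P(N^k-R^k)P}{\gamma_{k+1}}.\tag{5}$$
We bound the three sums on $\mathcal E_L$. When applying concentration, we multiply the terms of step $k$ by $\mathbf 1_{\mathcal E_k}$.

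**The first sum.** By (4) and the smallness of $n\varepsilon_L^2$, it is at least $c_1(\ell-1-l)P$ for a constant $c_1>0$.

**The second sum.** Apply Lemma A.2 to $Q_{k,r}=\mathbf 1_{\mathcal E_k}Pa_ra_r^\top P/(m\gamma_{k+1})$. The variable $\|Pa_r\|^2\le\sum_i(a_{ri}-a_{r1})^2$ has conditional $\psi_1$-norm at most $Cnd_k$. Splitting at the level $Cnd_k\log m$ gives, conditionally on the past,
$$\mathbb EQ_{k,r}^2\preceq\varrho\,\mathbb EQ_{k,r}+m^{-20}P,\qquad\varrho=Cn\ell\log m/m.$$
Take $\theta=2/(\varrho\ell)$ and $u=20\log m$. Then $u/\theta\le Cc_0\ell$. Since the sum annihilates the all-ones vector, it is at least
$$-\frac1\ell\sum_{k\in\mathcal I}B_k-(Cc_0\ell+m^{-10})P.$$

**The third sum.** By Lemma A.1, the off-diagonal entries of $\sum_kN^k/\gamma_{k+1}$ are $O(\ell\varepsilon_\ell^2)$, and its diagonal entries are $O(\ell\varepsilon_\ell)$. The remainders contribute $O(\ell\varepsilon_\ell^2)$ to each entry. The operator norm is therefore $O(\ell(n\varepsilon_\ell^2+\varepsilon_\ell))$.

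These bounds and $\mathcal E_L$ hold for all $l,\ell$ with probability at least $1-m^{-10}$. Average (5) over $l\in\mathcal I$. Each $B_k$ receives the coefficient $1/|\mathcal I|-1/\ell\ge0$, and the first sum contributes at least $c_1\ell P/5$. For small $c_0$, we conclude that $S^\ell\succeq cd_\ell P$.

It remains to remove the centering. For a unit vector $x\in\mathbb R^n$, put $t=\sum_ix_i$ and $v=\|Z^\ell x\|$. Writing $x=Px+t\mathbf 1/n$ gives $v\ge\sqrt{cd_\ell}-2|t|$. Taking the inner product with $z_1^\ell$ gives
$$v\ge|t|/2-d_\ell-C\sqrt n\,\varepsilon_\ell d_\ell\ge|t|/2-2d_\ell.$$
Thus $\sqrt{cd_\ell}\le5v+8d_\ell$. Since $d_\ell\le d_{\ell_0}$ is small, $v^2\ge c_2d_\ell$. ∎

## F Privacy Guarantees for Deep Features

We use tildes for the second network. Let $\Delta_\ell\in\mathbb R^{n-1}$ have entries $D^\ell_{jn}-\widetilde D^\ell_{jn}$.

**Lemma F.1** (Closing a gap over many layers). *Suppose that:*

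- *$\ell_0\le\ell_1<L$ and $L_1=\max\{\ell_1,\lceil L/2\rceil\}$;*
- *the first $\ell_1$ layers on $X$ and $X'$ are coupled so that $G^{\ell_1}$ and $\widetilde G^{\ell_1}$ agree outside the last row and column;*
- *$\Pr[\|\Delta_{\ell_1}\|>\zeta\gamma_{\ell_1}]\le q$.*

*Then*
$$\mathrm{TV}\big(Z^L(X),Z^L(X')\big)\le q+C\zeta\sqrt{\frac{m}{L^2(L-L_1)}}+3m^{-10}.$$

*Proof.* **Step 1: the modified network.** Put $\nu_\ell=0$ for $\ell<L_1$, and $\nu_\ell=1/(L-\ell)$ for $L_1\le\ell<L$. For $\ell\ge\ell_1$, let $\mathcal A_\ell$ be the event that:

- $\|\Delta_{\ell_1}\|\le\zeta\gamma_{\ell_1}$;
- $G^k,\widetilde G^k\in\mathcal S_k$ for $\ell_1\le k\le\ell$;
- at each step $\ell_1\le k<\ell$, the bound in Part 2 of Lemma C.1 held for the two last columns against every column $j<n$.

On $\mathcal A_\ell$, set
$$\widehat G^\ell=\widetilde G^\ell+\nu_\ell(G^\ell-\widetilde G^\ell),$$
which lies in $\mathcal S_\ell$ by convexity. Draw the rows of $H^{\ell+1}$ and $\widetilde H^{\ell+1}$ as i.i.d. copies of the coupling of $\mathcal N(0,G^\ell)$ and $\mathcal N(0,\widehat G^\ell)$ in Lemma A.3. Off $\mathcal A_\ell$, set $\widehat G^\ell=\widetilde G^\ell$ and use any coupling that shares the first $n-1$ columns.

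The process $H$ has the true law for $X$. Since $\nu_{L-1}=1$, we have $\widetilde H^L=H^L$ on $\mathcal A_{L-1}$.

**Step 2: the size of the gap.** On $\mathcal A_\ell$, the last columns of $G^\ell$ and $\widehat G^\ell$ are at distance $\beta=(1-\nu_\ell)\|\Delta_\ell\|$. Lemma A.3 gives $\delta^2\le C\beta^2/d_\ell$. Since $D_*\le Cd_\ell$, Lemma C.1 applies with $\delta\sqrt{D_*}\le C\beta$. By (1), $\Delta_{\ell+1}$ is the sum of three vectors:

- a vector determined by the past, of norm at most $(\chi_\ell+C\varepsilon_\ell/\ell)\beta$, by Part 2 of Lemma B.1;
- a conditionally centered vector, with conditional second moment at most $Cn\beta^2/m$;
- a remainder, of norm at most $C\sqrt n\,\eta^2\beta$ on $\mathcal A_{\ell+1}$.

Let $g_\ell=(\mathbb E[\|\Delta_\ell\|^2\mathbf 1_{\mathcal A_\ell}])^{1/2}$. The first two vectors are orthogonal in $L^2$, and $\chi_\ell\ge\chi_0$. Hence
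$$g_{\ell+1}\le\chi_\ell(1-\nu_\ell)\big(1+C\varepsilon_\ell/\ell+Cn\eta^2\big)g_\ell.$$
Since $\sum_{\ell\le L}(\varepsilon_\ell/\ell+n\eta^2)\le C$, we obtain
$$g_\ell\le C\zeta\gamma_\ell\,\frac{L-\ell}{L-L_1}\qquad(L_1\le\ell<L).$$

**Step 3: the privacy cost.** Let $\widetilde{\mathsf Q}$ be the law of $(\widetilde H^1,\dots,\widetilde H^L)$, and let $\mathsf Q$ be the true law of this sequence for $X'$. They agree through layer $\ell_1$.

Given its own past, a later $\widetilde H^{\ell+1}$ is a mixture of the laws $\mathcal N(0,\widehat G^\ell)^{\otimes m}$. Under $\mathsf Q$, its conditional law is $\mathcal N(0,\widetilde G^\ell)^{\otimes m}$. The chain rule, convexity and Lemma A.3 give
$$\mathrm{KL}(\widetilde{\mathsf Q}\,\|\,\mathsf Q)\le\sum_{\ell=L_1}^{L-1}\frac{m\nu_\ell^2g_\ell^2}{c_2^2d_\ell^2}\le\frac{C\zeta^2m}{L^2(L-L_1)},$$
where the last step uses $\gamma_\ell/d_\ell\le C/L$.

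**Step 4: the failure event.** By Lemma E.1, the first process leaves the sets $\mathcal S_k$ with probability at most $m^{-10}$. The second does so with probability at most $m^{-10}+\mathrm{TV}(\widetilde{\mathsf Q},\mathsf Q)$. The remainder bounds fail with total probability at most $nLm^{-20}\le m^{-10}$. Therefore
$$\mathrm{TV}\big(Z^L(X),Z^L(X')\big)\le\Pr[\mathcal A_{L-1}^c]+\mathrm{TV}(\widetilde{\mathsf Q},\mathsf Q)\le q+3m^{-10}+2\,\mathrm{TV}(\widetilde{\mathsf Q},\mathsf Q).$$
Pinsker's inequality completes the proof. ∎

**Proof of Lemma 4.3.** If $L<2\ell_0$, then $nm/L^3\ge1$ and there is nothing to prove. Otherwise, use the same weights for $X$ and $X'$ in the first $\ell_1=\ell_0$ layers. By Lemma E.1, except with probability $2m^{-10}$,
$$\|\Delta_{\ell_0}\|\le2C_2\sqrt n\,\varepsilon_{\ell_0}d_{\ell_0}\le C\sqrt n\,\gamma_{\ell_0}.$$
Apply Lemma F.1 with $\zeta=C\sqrt n$. The terms $m^{-10}$ are absorbed because $\sqrt{nm/L^3}\ge1/m$. ∎

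## G Utility Guarantees for Deep Features

**Lemma G.1** (Noise in a fixed direction). *For every fixed $v\in\mathbb R^n$,*
$$\mathbb E\|PM^LPv\|^2\le C\,\frac{nL^3}{m}\Big(1+\frac nL\Big)\|v\|^2.$$

*Proof.* Assume $\|v\|=1$. Condition on the first $k$ layers, and work on $\mathcal E_k$. Let $h\sim\mathcal N(0,G^k)$ and $a=\phi(h)$. Put $T=\mathrm{Lip}(\phi)^2\|Ph\|^2$ and $w=(a^\top Pv)^2$.

Since $\|Pa\|^2=\frac1{2n}\sum_{i,j}(a_i-a_j)^2$, we have $w\le\|Pa\|^2\le T$. Consequently,
$$\|Pa\|^2w\le2(\mathbb ET)w+T(T-2\mathbb ET)_+\le2(\mathbb ET)w+(T-\mathbb ET)^2.$$
Here $\mathbb Ew=v^\top\overline V^kv$ and $\mathbb ET\le Cnd_k$. Moreover,
$$\operatorname{Var}T\le C\|S^k\|_F^2\le C\|D^k-d_kJ\|_F^2\le Cnd_k^2(1+n\tau_k^2)\le Cnd_k^2(1+n/k).$$
The same entrywise bounds give $\mathbb E\|N^k\|_F^2\le Cnd_k^2(1+n/k)/m$. By (3), still conditionally,
$$\mathbb E\|P\Xi^kPv\|^2\le\frac{Cnd_k}{m}\Big(v^\top\overline V^kv+d_k(1+n/k)\Big).\tag{6}$$

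By Part 3 of Lemma B.1 and Part 3 of Lemma D.1, on $\mathcal E_k$,
$$\|S^k-d_kP+\gamma_kPM^kP\|\le Cn\gamma_k(1+k\varepsilon_k^2)\le Cd_k(1+n/k).$$
Since $\mathbb EM^k=0$, Cauchy–Schwarz and Lemma D.1 give
$$|\mathbb E[\mathbf 1_{\mathcal E_k}M^k_{ij}]|=|\mathbb E[\mathbf 1_{\mathcal E_k^c}M^k_{ij}]|\le1.$$
Together with (4), these bounds yield $\mathbb E[\mathbf 1_{\mathcal E_k}v^\top\overline V^kv]\le Cd_k(1+n/k)$.

Insert this into (6). By orthogonality of martingale increments,
$$\mathbb E\|PM^LPv\|^2\le\frac{Cn}{m}\sum_{k<L}k^2(1+n/k),$$
which proves the claim. ∎

**Proof of Lemma 4.5, Part 1.** We may assume that $L^3\le m$ and that $m$ is large in terms of $\rho,\rho'$. By Lemma B.1, the two infinite-width values of $D^L_{12}$ differ by at least $c_{\rho,\rho'}\gamma_L$. On $\mathcal E_L$, the observed value differs from its own infinite-width value by $\gamma_L(M^L_{12}+o(1))$. Test at the midpoint, and apply Chebyshev's inequality with $\mathbb E(M^L_{12})^2\le CL^3/m$. ∎

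**Proof of Lemma 4.5, Part 2.** We may assume that $L\varepsilon_L^2=L^2\log m/m$ is below a small constant. Let $y\in\{\pm1\}^n$ be the label vector, and let $y^\circ$ be $y$ with its last entry set to zero. Then $Py^\circ=y^\circ$. If $\mu_\pm$ are the class centroids, then
$$(S^Ly^\circ)_n=\frac{(n-1)^2}{2n}\Big\langle z_n^L-\frac{\mu_++\mu_-}2,\ \mu_+-\mu_-\Big\rangle.$$
The rule therefore predicts the sign of $(S^Ly^\circ)_n$.

The off-diagonal entries of $F^L(D^0)$ equal $F^L(1/2)$ within a class and $F^L(1)$ across classes. By Lemma D.1, on $\mathcal E_L$,
$$(S^Ly^\circ)_n=y_n\frac{(n-1)^2}{2n}\big(F^L(1)-F^L(\tfrac12)\big)-\gamma_L(PM^LPy^\circ)_n+O\big(n\gamma_L(\varepsilon_L+L\varepsilon_L^2)\big).$$
By Lemma B.1, the first term has magnitude at least $cn\gamma_L$. The last term is at most half of that. So an error on $\mathcal E_L$ requires $|(PM^LPy^\circ)_n|\ge cn/2$.

The law of $M^L$ is invariant under permutations of the $(n+1)/2$ inputs with label $y_n$. Hence
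$$\mathbb E(PM^LPy)_n^2\le\frac2n\,\mathbb E\|PM^LPy\|^2.$$
Apply Lemma G.1 to $y$ and to the unit vector $y-y^\circ$. This gives
$$\mathbb E(PM^LPy^\circ)_n^2\le C\,\frac{nL^3}{m}\Big(1+\frac nL\Big).$$
By Chebyshev's inequality, the error probability is at most $CL^3/(nm)+CL^2/m+m^{-16}$. ∎

## H The Limiting Profile

**Proof of Theorem 4.7.** Here $n=2$, and Condition 4.2 holds for large $m$ with a suitable fixed $s$. We write $D^\ell$ and $M^\ell$ for their off-diagonal entries. Put
$$U_\ell=\frac{d_\ell-D^\ell}{d_\ell-d_{\ell+1}}.$$

**Step 1: a central limit theorem.** For ReLU, $F(x)=x-\frac{2\sqrt2}{3\pi}x^{3/2}(1+o(1))$ as $x\to0$. Thus $d_\ell\sim9\pi^2/(2\ell^2)$ and $d_\ell-d_{\ell+1}\sim2d_\ell/\ell$.

By Lemma B.1, $(d_\ell-d_{\ell+1})/\gamma_\ell$ tends to some $\Lambda>0$. By Lemma D.1,
$$U_L=A(\rho)-M^L/\Lambda+o(1)\quad\text{in probability}.$$

To compute the variance, write $v=(1-D)u+\sqrt{2D-D^2}\,g$ in (1), with $u,g$ independent standard Gaussians. As $D\to0$, a summand of $\xi/D$ converges almost surely to $2\cdot\mathbf 1_{u>0}(g^2-u^2)$. It is dominated by $C(u^2+g^2)$, so its variance tends to $8$.

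On $\mathcal E_k$, step $k$ of $M/\Lambda$ therefore has conditional variance
$$(1+o(1))\,\frac{8d_k^2}{m(2d_k/k)^2}=(1+o(1))\,\frac{2k^2}{m}\qquad(k\to\infty,\ k\le L).$$
These variances sum to $2t^3/3+o(1)$. The increments of single neurons have $\psi_1$-norm $O(L/m)$, which gives the conditional Lindeberg condition. The martingale central limit theorem [HH80, Corollary 3.1] yields
$$U_L\Rightarrow\mathcal N\big(A(\rho),\,2t^3/3\big).\tag{7}$$

Let $\Psi(t)$ be the total variation distance between the limits in (7) for $\rho$ and $\rho'$. It equals the expression in the theorem.

**Step 2: the lower bound.** Compare $U_L$ with $(A(\rho)+A(\rho'))/2$. By (7), the limit inferior of the total variation distance is at least $\Psi(t)$.

**Step 3: the upper bound.** Fix $a\in(1/2,1)$ and $\zeta>0$, and put $\ell_1=\lceil aL\rceil$. Take a maximal coupling of the two Gaussian limits at time $at$. Couple each version of $U_{\ell_1}$ to its limit by quantiles, so that their difference tends to zero in probability. Extend this to the first $\ell_1$ layers by sampling each network conditionally on its value of $U_{\ell_1}$. Then
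$$\Pr[|\Delta_{\ell_1}|>\zeta\gamma_{\ell_1}]\le\Psi(at)+o(1).$$

Any two $2\times2$ correlation matrices agree outside the last row and column, so Lemma F.1 applies. It gives
$$\limsup_{m\to\infty}\mathrm{TV}\big(Z^L(X),Z^L(X')\big)\le\Psi(at)+\frac{C\zeta}{\sqrt{(1-a)t^3}}.$$
Let $\zeta\to0$, and then let $a\to1$. ∎
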